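# HONEST CONFIDENCE REGIONS THAT ADAPT TO ELLIPSOIDS IN LATTICE NORMS

Claude

*Autonomous unpublished manuscript*

Li (1989) showed that an honest Euclidean confidence ball cannot shrink too fast at any single regression function. We show that, for ellipsoidal smoothness classes and normal errors of known variance, this one-point obstruction is the whole price of honesty in every lattice norm, up to logarithms. Coverage may be required over all mean vectors, or over any solid convex class containing the ellipsoids. On each of up to $n$ given ellipsoids, a single randomized ball attains $1+\eta$ times the best radius available when that ellipsoid is known, plus a polylogarithmic multiple of the one-point bound. The corresponding statement for $\ell_p$ balls fails for every $p\ne2$.

## 1. Introduction

A confidence region for a regression function is easy to justify when a bound on the smoothness of the function is given. Such a bound is seldom known, and Li (1989) warned that estimating it may drive the minimum coverage probability to zero. This raises the question of how much a region must be enlarged if the bound is to be dropped. So far the question has been studied one norm at a time. We give an answer that covers every norm which increases with the pointwise errors.

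Suppose that

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $n\ge3$, the sites are arbitrary, and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. Put $\mu=(f(x_1),\dots,f(x_n))'$ and $\ell=\log n$. We write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection on a subspace $V$.

Let $F\subset R^n$ be convex and symmetric about $0$. Li's setting is $F=R^n$. Error is measured by a seminorm $\|\cdot\|$ that does not vanish identically on $F$. A ball with center $\hat\mu$ and radius $s\in[0,\infty]$, which may use external randomization, is *honest* if

$$\inf_{\mu\in F}P_\mu\{\|\hat\mu-\mu\|\le s\}\ge1-\alpha. \tag{1.1}$$

We want $s$ to be small when $\mu$ lies in an ellipsoid

$$\Theta=\Big\{x:\sum_i\langle x,e_i\rangle^2/a_i^2\le1\Big\}\subset F.$$

Here $(e_i)$ is any orthonormal basis and $0\le a_i\le\infty$; a zero axis forces the corresponding coordinate to vanish. Bounds on $\int (f^{(k)})^2$, or on any reproducing kernel Hilbert space norm, give sets of this form.

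Two benchmarks are relevant. The first is $M_\alpha(\Theta)$, the infimum of the fixed radii for which coverage $1-\alpha$ can be achieved over $\Theta$ alone. It is the radius available to someone who knows the smoothness bound. For the second, let $R(\Theta)$ be the infimum of the numbers $r$ such that some honest ball has $P_\mu\{s\le r\}\ge1-1/n$ for all $\mu\in\Theta$. Then $R(\{0\})$ is the best honest radius at a single point. Li's rate $n^{-1/4}$ is a lower bound for this quantity in the normalized Euclidean norm.

Our sharpest conclusion uses the following condition.

**(L)** There is an orthonormal coordinate system in which $|x_i|\le|x_i'|$ for all $i$ implies both that $\|x\|\le\|x'\|$ and that $x\in F$ whenever $x'\in F$.

In other words, the norm is a lattice norm and $F$ is solid. Weighted $L_p$, Orlicz, Morrey and mixed norms over the sites are lattice norms, and so are Besov norms in wavelet coordinates. The axes of $\Theta$ need not be related to these coordinates.

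We shall prove that under (L), for $1/n<\alpha\le1/2$ and $0<\eta\le1$,

$$\max\{M_{\alpha+1/n}(\Theta),\,R(\{0\})\}\ \le\ R(\Theta)\ \le\ (1+\eta)M_{\alpha-1/n}(\Theta)+C\ell^{11/4}R(\{0\}), \tag{1.2}$$

where $C$ depends only on $\eta$. The first inequality is immediate from the definitions. The second says that when the last term is negligible, honesty costs nothing to first order, apart from a change of $1/n$ in the level. One ball achieves this for $n$ ellipsoids at once.

The proof passes through a geometric quantity $\kappa$. Section 2 shows that under (L) no honest ball can be much smaller than $\kappa$. Section 3 constructs an honest ball of radius $(1+\eta)M+C\ell^2\kappa$, for every seminorm and without (L). We have not proved a matching lower bound for seminorms outside (L), and the powers of $\ell$ are not claimed to be optimal. Section 4 shows that ellipsoids cannot be replaced by other $\ell_p$ balls.

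We end this section with a review of earlier work. Euclidean balls were studied after Li (1989) by Beran and Dümbgen (1998), Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006) and Bull and Nickl (2013). Robins and van der Vaart (2006) isolated an estimation and a testing lower bound, like those on the left of (1.2), and attained them in Hilbert space problems by estimating the squared loss from a second sample. That method relies on the loss being quadratic. Other norms can be much harder to estimate [Lepski, Nemirovski and Spokoiny (1999)].

The closest result for other norms is that of Carpentier (2013), who treated $L_p$ loss over Besov classes with the same index $p$. Her classes are not ellipsoids, so neither result contains the other. For pointwise and uniform loss, see Low (1997) and H off mann and Nickl (2011). Abdalla, Paouris and Vershynin (2026) consider alternatives of general shape, but only against a simple null hypothesis. The passage from a simple to a composite null is the difficulty here. It can increase the separation rate by a power of $n$, as Kania, Manole, Wasserman and Balakrishnan (2025) show for $\ell_1$.

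Several of our tools are borrowed. Weighted collections of tests on subspaces are due to Baraud, Huet and Laurent (2003), and our penalized selection is in the spirit of Birgé and Massart (2001). The second moment bound is classical [Ingster and Suslina (2003)]. Lemma 2.1 is a form of the sifting argument of Kelley and Meka (2023).

## 2. The lower bound at one point

A *dictionary* is a finite family of subspaces $V_i\subset R^n$, of dimensions $D_i$, with weights $L_i$ such that

$$\sum_i e^{-L_i}\le1/n. \tag{2.1}$$

In particular $L_i\ge\ell\ge1$. Define

$$w_i=(D_iL_i)^{1/2}+L_i,\qquad K=\{x:|P_{V_i}x|^2\le\sigma^2w_i\text{ for all }i\}.$$

The number $w_i$ is the order of the deviation of a $\chi^2_{D_i}$ variable at level $e^{-L_i}$. Thus $K$ consists of the vectors that are too small for any of these $\chi^2$ statistics to notice. Put

$$\kappa=\inf_{\text{dictionaries}}\ \sup_{x\in K\cap F}\|x\|. \tag{2.2}$$

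Every $K$ contains the Euclidean ball of radius $\sigma$, and some $K$ is bounded. Hence $0<\kappa<\infty$.

**THEOREM 2.1.** *Assume* (L). *For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that any ball satisfying* (1.1) *has*

$$P_{\mu^*}\{s<c\,\kappa\,\ell^{-3/4}\}\le\alpha+\delta\qquad\text{for every }\mu^*\in\tfrac12F.$$

**REMARK 2.1.** If $F=R^n$, the bound holds at every mean vector, however smooth, just as Li's bound does.

In all proofs we take $\sigma=1$, by rescaling. The proof of Theorem 2.1 uses the coordinates in (L) and has three steps.

1. Show that either two copies of a nonnegative random vector have a small inner product, or one coordinate sum is large with appreciable probability.
2. Apply this repeatedly to squared mean vectors. If the second case always occurred, we would get a dictionary better than (2.2) allows.
3. Attach random signs to the distribution found in the first case, and use it as a prior.

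### 2.1. Step 1

**LEMMA 2.1.** *Let $X,X'$ be i.i.d. in $[0,1]^n$. At least one of the following holds.*

(a) *$E\exp(t\langle X,X'\rangle)\le(1-64\ell t)^{-1}$ for $0\le t<1/(64\ell)$.*

(b) *There are an integer $k\ge1$, a set $S\subset\{1,\dots,n\}$ and a number $T\ge\max\{4(k|S|)^{1/2},16k\}$ such that*

$$P\Big\{\sum_{i\in S}X_i>T/2\Big\}\ge n^{-k-1}.$$

**PROOF.** Let $m_k=E\langle X,X'\rangle^k$. For $I\in\{1,\dots,n\}^{k-1}$, put $h_I=X_{i_1}\cdots X_{i_{k-1}}$, an empty product being $1$. Expanding the power gives

$$m_{k-1}=\sum_I(Eh_I)^2,\qquad m_k=\sum_I|E(h_IX)|^2.$$

Suppose first that, for all $k$ and $I$,

$$Eh_I\ge n^{-k}\quad\text{implies}\quad|E(h_IX)|^2\le32k\ell\,(Eh_I)^2. \tag{2.3}$$

The terms with $Eh_I<n^{-k}$ contribute at most $n^{k-1}n^{1-2k}\le1$ to $m_k$. So $m_k\le32k\ell\,m_{k-1}+1$. By induction $m_k\le(64\ell)^kk!$, which gives (a).

Otherwise take $k$ and $h=h_I$ violating (2.3). Then $v=E(hX)/Eh$ lies in $[0,1]^n$ and $|v|^2>32k\ell$. Let $S$ maximize $|S|^{-1/2}\sum_{i\in S}v_i$ over nonempty sets, and call the maximum $A$. The $d$th largest coordinate of $v$ is at most $Ad^{-1/2}$. Hence $|v|^2\le2\ell A^2$, and $A>4k^{1/2}$.

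Thus $T=\sum_Sv_i\ge4(k|S|)^{1/2}$. Since $T\le|S|$, we also have $T\ge16k$. Finally $Y=\sum_SX_i\le n$ and $h\le1$, so

$$T\,Eh=E(hY)\le\tfrac12T\,Eh+nP\{Y>T/2\}.$$

This proves (b). □

### 2.2. Step 2

Let

$$\mathcal X=\{x\in F:\ \|x\|>\kappa/2,\ \max_ix_i^2\le5\ell\},$$

and for $x\in\mathcal X$ put $X(x)=(x_i^2/(5\ell))_{i\le n}$. Partition $[0,1]^n$ into $n^n$ cubes of side $1/n$. For each cube that meets $X(\mathcal X)$, choose one representative $x\in\mathcal X$.

We claim that some nonempty set of representatives, with the uniform distribution, makes $X(x)$ satisfy (a). Suppose not. We build a dictionary as follows.

Begin with the $n$ coordinate axes, each with weight $3\ell$. They have $w_i\le5\ell$.

As long as representatives remain, apply (b) to the uniform distribution on them. Add the coordinate subspace indexed by $S$, with weight $(k+5)\ell\le6k\ell$. Then discard the representatives with $\sum_SX_i>T/2$. The new subspace has

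$$w\le(6k\ell|S|)^{1/2}+6k\ell\le\Big(\frac{\sqrt6}{4}+\frac6{16}\Big)\ell T<\ell T.$$

If $x\in\mathcal X$ shares its cube with a discarded representative, then

$$\sum_Sx_i^2>5\ell(T/2-1)\ge\ell T,$$

so $x\notin K$.

Each stage discards a fraction at least $n^{-k-1}$ of what remains. Comparison with the harmonic series shows that the discarded fractions sum to at most $1+\log n^n\le n^2$. Therefore

$$\sum_ie^{-L_i}\le n\cdot n^{-3}+n^{-4}\cdot n^2\le1/n,$$

and (2.1) holds. The resulting $K$ misses $\mathcal X$ and lies in $\{\max x_i^2\le5\ell\}$. So $\|x\|\le\kappa/2$ on $K\cap F$, contrary to (2.2). The claim follows.

### 2.3. Step 3

Let $x$ have the distribution just obtained, and let $\zeta_i$ be independent random signs. For $0<\theta\le1/2$ define

$$\nu_\theta=\frac{\theta\kappa}{2\|x\|}(\zeta_1x_1,\dots,\zeta_nx_n)'.$$

By (L), $\mu^*+\nu_\theta\in F$ and $\|\nu_\theta\|=\theta\kappa/2$. Let $Q_\theta$ be the law of $y$ under this prior, and let $\nu_\theta'$ be an independent copy of $\nu_\theta$. Define $\theta_0<1/2$ by $800\,\theta_0^4\ell^3=\delta^2/2$. For $\theta\le\theta_0$, the inequality $\cosh u\le e^{u^2/2}$ and (a) give

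$$E_{\mu^*}\Big(\frac{dQ_\theta}{dP_{\mu^*}}\Big)^2=Ee^{\langle\nu_\theta,\nu_\theta'\rangle}\le E\exp\big(\tfrac{25}2\theta^4\ell^2\langle X,X'\rangle\big)\le\frac1{1-800\,\theta^4\ell^3}\le1+\delta^2.$$

So $Q_\theta$ and $P_{\mu^*}$ differ by at most $\delta/2$ on any event.

Take $m=\lceil2/\delta\rceil$ and $\theta_j=j\theta_0/m$ for $1\le j\le m$. Let $A=\{s<\theta_0\kappa/(4m)\}$. Let $A_j$ be the part of $A$ on which the confidence ball meets the sphere $\{\mu:\|\mu-\mu^*\|=\theta_j\kappa/2\}$.

The events $A_j$ are disjoint, so $P_{\mu^*}(A_j)\le\delta/2$ for some $j$. Honesty gives $Q_{\theta_j}(A\setminus A_j)\le\alpha$. Hence $P_{\mu^*}(A)\le\alpha+\delta$, which is Theorem 2.1. □

## 3. Unbiased estimates and selected projections

Li's construction estimates the loss of a smoother without bias. Such an estimate is not available for a general norm. Instead we choose a projection $P$ from the data, so that two statements can be checked by quadratic statistics alone. The first is that $P\mu$ is almost in $\Theta$. The second is that $\mu-P\mu$ lies in a multiple of $K$. Together they can replace the statement $\mu\in\Theta$.

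Fix a dictionary and a subspace $H$. For a set $B$ of indices, let $U_H(B)$ be the span of the spaces $P_HV_i$, $i\in B$. Write $P_B$ for the projection on this span, and $w(B)=\sum_{i\in B}w_i$. If $z\sim N(x,I)$, then

$$Q(B)=|P_Bz|^2-\dim U_H(B)$$

is unbiased for $|P_Bx|^2$. The next theorem shows that its accuracy is governed by the additive quantity $w(B)$, whatever the angles between the subspaces. The proof is in the Appendix.

**THEOREM 3.1.** *For every $x$, with probability at least $1-16n^{-9}$, all pairs $B\subset B'$ satisfy*

$$-12\,w(B')^{1/2}\le|(P_{B'}-P_B)x|-\{Q(B')-Q(B)\}_+^{1/2}\le36\,w(B')^{1/2}.$$

We can now state the main result.

**THEOREM 3.2.** *Let $\|\cdot\|$ and $F$ be as in Section* 1; *condition* (L) *is not required. Let $\Theta_1,\dots,\Theta_m\subset F$ be ellipsoids, with $m\le n$. Let $0<\alpha<1$ and $0<\eta\le1$. There is a randomized ball with coverage at least $1-\alpha-1/n$ over $F$ such that, for every $k$ and every $\mu\in\Theta_k$,*

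$$P_\mu\{s\le(1+\eta)M_\alpha(\Theta_k)+C\ell^2\kappa\}\ge1-1/n.$$

*The constant $C$ depends only on $\eta$.*

To deduce (1.2), apply Theorem 2.1 with $\mu^*=0$ and $\delta=1/7$. Since $\alpha+1/7<1-1/n$, it gives $R(\{0\})\ge c\kappa\ell^{-3/4}$. Then use Theorem 3.2 with $\alpha-1/n$ in place of $\alpha$.

**REMARK 3.1.** Any dictionary gives an upper bound for $\kappa$, so the theorem is easy to apply. Here are three examples.

(i) Let $F=R^n$ and $\|x\|^p=n^{-1}\sum|x_i|^p$, with $2\le p<\infty$. Use the coordinate axes and $R^n$ itself, all with weight $3\ell$. This gives $\kappa\le\sigma(5\ell)^{1/2}n^{-1/(2p)}$. So for any design and any ellipsoid whose radius $M_\alpha$ is of larger order than $\sigma\ell^{5/2}n^{-1/(2p)}$, full honesty is free to first order.

(ii) Let $\|x\|$ be the largest root mean square of $x$ over $N$ groups of sites. The groups may overlap, and each has at least $d$ members. With $L=\log(nN)$, the coordinate subspaces of the groups give $\kappa^2\le\sigma^2\{(L/d)^{1/2}+L/d\}$.

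(iii) Let $\sigma=n^{-1/2}$, and divide the coordinates into levels $x_{[j]}$ of size $2^j$. For $2\le p<\infty$, take the Besov norm and Sobolev ellipsoids

$$\|x\|^p=\sum_j2^{j(p/2-1)}|x_{[j]}|_p^p,\qquad\Theta(\beta)=\Big\{x:\sum_j4^{j\beta}|x_{[j]}|^2\le1\Big\}.$$

Let $F=\Theta(\beta_0)$, and suppose that

$$0<\beta_0\le\beta,\qquad(p-1)(4\beta+2)<p(4\beta_0+1). \tag{3.1}$$

Use the axes and the levels, with weight $3\ell$. On $K\cap F$,

$$\|x\|^p\le(5\ell\sigma^2)^{p/2-1}\sum_j2^{j(p/2-1)}\min\{4^{-j\beta_0},\,5\ell\sigma^22^{j/2}\}.$$

Condition (3.1) implies $2\beta_0>p/2-1$. Hence, up to logarithms, $\kappa$ is at most $n^{-1/2+(p-1)/(p(4\beta_0+1))}$. By (3.1), this is smaller than the usual estimation rate $n^{-\beta/(2\beta+1)}$ by a power of $n$. For $p=2$, (3.1) is the familiar range $\beta<2\beta_0$.

**REMARK 3.2.** The construction searches over subsets of a dictionary. We make no claim of computational efficiency.

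### 3.1. Selecting a projection

The following lemma is the main step. A vector of length $r$ can be reduced to one that the dictionary barely notices by removing at most $r^4$ dimensions. This is the dimension up to which a $\chi^2$ statistic can verify a length of order $r$.

**LEMMA 3.1.** *Let $E$ be a subspace, and let $z_0,\dots,z_{N-1}$ be independent $N(x,I)$ vectors. There is a subspace $W\subset E$, computed from these vectors, with the following property. If $|P_Ex|\le r\le4^N$, then with probability at least $1-16Nn^{-9}$,*

$$\dim W\le r^4/\ell \tag{3.2}$$

*and*

$$|\langle v,P_Ex-P_Wx\rangle|\le193N\,w_i^{1/2}|P_Ev|\qquad\text{for all }i\text{ and }v\in V_i. \tag{3.3}$$

**PROOF.** Set $H_0=E$. At stage $k$, form $P_B^k$ and $Q_k(B)$ from $H=H_k$ and the sample $z_k$. Choose $B_k$ to maximize

$$Q_k(B)-\lambda_k^2w(B),\qquad\lambda_k=192k+156.$$

Let $H_{k+1}$ be the orthogonal complement of $U_{H_k}(B_k)$ in $H_k$. Let $W$ be the orthogonal complement of $H_N$ in $E$.

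Since $z_k$ is independent of $H_k$, the event of Theorem 3.1 holds at all stages with the stated probability. On this event we prove by induction that, with $r_k=4^{-k}r$,

$$|P_B^kx|\le192k\,w(B)^{1/2}+r_k\qquad\text{for all }B. \tag{3.4}$$

The case $k=0$ is the hypothesis. Assume (3.4). Comparing $B_k$ with the empty set gives

$$\lambda_kw(B_k)^{1/2}\le Q_k(B_k)_+^{1/2}\le(192k+12)w(B_k)^{1/2}+r_k,$$

and so

$$w(B_k)^{1/2}\le r_k/144. \tag{3.5}$$

For any $B$, the space $U_{H_{k+1}}(B)$ is the orthogonal complement of $U_{H_k}(B_k)$ in $U_{H_k}(B_k\cup B)$. That is, $P_B^{k+1}=P_{B_k\cup B}^k-P_{B_k}^k$. The choice of $B_k$ gives $Q_k(B_k\cup B)-Q_k(B_k)\le\lambda_k^2w(B)$. By Theorem 3.1 and (3.5),

$$|P_B^{k+1}x|\le\lambda_kw(B)^{1/2}+36\{w(B_k)+w(B)\}^{1/2}\le192(k+1)w(B)^{1/2}+r_k/4.$$

This completes the induction.

Since $D_i\le w_i^2/\ell$, (3.5) yields

$$\dim W\le\ell^{-1}\sum_kw(B_k)^2\le r^4/\ell.$$

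Next, $P_Ex-P_Wx=P_{H_N}x$. For $v\in V_i$, the vector $P_{H_N}v$ lies in $U_{H_N}(\{i\})$ and has length at most $|P_Ev|$. So (3.3) follows from (3.4) with $k=N$ and $B=\{i\}$, because $r_N\le1\le w_i^{1/2}$. □

### 3.2. Proof of Theorem 3.2

Below, $C,C_1,C_2$ depend only on $\eta$. Fix a dictionary for which $\|x\|\le2\kappa$ on $K\cap F$.

We need one deviation bound, which is proved in the Appendix. Let $G$ be nonnegative definite, with Frobenius norm $|G|_2$ and largest eigenvalue $|G|_\infty$. For $z\sim N(\mu,\omega^2I)$ and $u>0$, put

$$S(G)=(z'Gz-\omega^2\operatorname{tr}G)_+^{1/2},\qquad\Delta=\omega\,(2|G|_2u^{1/2}+2|G|_\infty u)^{1/2}.$$

Then, with probability at least $1-4e^{-u}$,

$$-\Delta\le(\mu'G\mu)^{1/2}-S(G)\le3\Delta. \tag{3.6}$$

*Splitting the data.* Suppose $\sum_jv_j^{-1}\le1$. Then $\operatorname{diag}(v_j)-\mathbf 1\mathbf 1'$ is nonnegative definite, by the Cauchy–Schwarz inequality. Add artificial normal noise with this covariance to copies of $y$, independently in each coordinate. The result is a set of independent $N(\mu,v_jI)$ vectors.

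Put

$$q=(1+\eta)^{1/2},\qquad N=\lceil\log_4n\rceil\le2\ell,\qquad\omega^2=\frac2{1-(1+\eta)^{-2}},\qquad\tau^2=C_1\ell,$$

where $C_1\ge2\omega^2$ is chosen below. We obtain independent vectors, all with mean $\mu$:

- a main sample $y^*$ with variance $(1+\eta)^2$;
- a checking sample $z$ with variance $\omega^2$;
- $N$ pilot samples with variance $\tau^2$.

*The projection.* Consider one ellipsoid $\Theta$ from the list. Let $J=\lceil\ell/\log q\rceil$ and $t_j=\tau\min(q^j,n)$ for $0\le j\le J$. Let $E_0$ be the span of the axes with $a_i\le\tau$. For $1\le j\le J$, let $E_j$ be the span of those with $t_{j-1}<a_i\le t_j$. Let $E_\infty$ be the span of those with $a_i>n\tau$.

Apply Lemma 3.1 in each $E_j$, $1\le j\le J$, to the pilot samples divided by $\tau$. Call the resulting subspace $W_j$, and define

$$P=P_{E_\infty}+\sum_{j=1}^JP_{W_j},\qquad G=\sum_{a_i>n\tau}a_i^{-2}e_ie_i'+\sum_{j=1}^Jt_j^{-2}P_{W_j}.$$

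Since $t_j\le qt_{j-1}$, these definitions give two implications:

$$\mu\in\Theta\ \Longrightarrow\ \mu'G\mu\le1,\qquad\qquad\mu'G\mu\le q^2\ \Longrightarrow\ P\mu\in(1+\eta)\Theta. \tag{3.7}$$

Suppose that $\mu\in\Theta$. Then $|P_{E_j}\mu|\le t_j$, so the lemma applies with $r=t_j/\tau\le4^N$. At most $n$ blocks are nonzero. Hence (3.2) and (3.3) hold in all blocks with probability at least $1-16n^{-7}$. In that case we say that the selection *succeeds*.

When it succeeds, (3.2) gives

$$|G|_\infty\le\tau^{-2},\qquad|G|_2^2\le\frac n{(n\tau)^4}+\sum_{j=1}^J\frac{\dim W_j}{t_j^4}\le\frac{1+J/\ell}{\tau^4}\le\frac{C_2}{\tau^4}, \tag{3.8}$$

where $C_2=2+1/\log q$. Also, for a unit vector $v\in V_i$, (3.3) gives

$$|\langle v,\mu-P\mu\rangle|\le\tau|P_{E_0}v|+193N\tau w_i^{1/2}\sum_{j=1}^J|P_{E_j}v|.$$

By the Cauchy–Schwarz inequality,

$$|P_{V_i}(\mu-P\mu)|\le Tw_i^{1/2},\qquad T=193N\tau(J+1)^{1/2}\le C\ell^2. \tag{3.9}$$

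*The checks.* Condition on the pilot samples. Apply (3.6) to $G$ with $u=6\ell$, and write $\Delta_G$ for the corresponding $\Delta$. Apply it also to each $G_i=(I-P)P_{V_i}(I-P)$, with $u=6L_i$. Since $|G_i|_2\le D_i^{1/2}$ and $|G_i|_\infty\le1$, the corresponding $\Delta$ is at most $4\omega w_i^{1/2}$.

Let $\Omega$ be the event that all these inequalities hold, for all $m$ ellipsoids. By (2.1), $P_\mu(\Omega)\ge1-8n^{-5}$ for every $\mu\in R^n$.

*Accept* $\Theta$ if

$$S(G)+3\Delta_G\le q\qquad\text{and}\qquad S(G_i)\le(T+4\omega)w_i^{1/2}\quad\text{for all }i.$$

Whatever $\mu$ may be, on $\Omega$ acceptance implies, by (3.6) and (3.7), that

$$P\mu\in(1+\eta)\Theta,\qquad\mu-P\mu\in(T+16\omega)K. \tag{3.10}$$

Conversely, suppose that $\mu\in\Theta$, the selection succeeds and $\Omega$ occurs. By (3.8),

$$\Delta_G^2\le2\omega^2\{(6C_2)^{1/2}+6\}/C_1.$$

Choose $C_1$ so large that this forces $4\Delta_G\le q-1$. Then $S(G)+3\Delta_G\le1+4\Delta_G\le q$. The other checks are passed because of (3.9). Thus $\Theta$ is accepted.

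*The ball.* If no ellipsoid is accepted, set $s=\infty$. Otherwise let $\Theta$ be an accepted ellipsoid with the smallest $M_\alpha$, and let $P$ be its projection. Take an estimator $g$ that is within $M_\alpha(\Theta)+\kappa$ of the mean with probability at least $1-\alpha$, uniformly over $\Theta$. With a new standard normal vector $Z$, set

$$\tilde y=\frac{Py^*}{1+\eta}+(I-P)Z,\qquad\hat\mu=(1+\eta)g(\tilde y),$$

$$s=(1+\eta)\{M_\alpha(\Theta)+\kappa\}+2(T+16\omega)\kappa.$$

Let $\mu\in F$, and condition on the pilot and checking samples. Then $\tilde y\sim N(P\mu/(1+\eta),I)$. On $\Omega$ its mean lies in $\Theta$, by (3.10). So with conditional probability at least $1-\alpha$,

$$\|\hat\mu-P\mu\|\le(1+\eta)\{M_\alpha(\Theta)+\kappa\}.$$

Moreover $P\mu\in2F$, so $\mu-P\mu\in3F$. Since $T\ge3$, (3.10) shows that $(\mu-P\mu)/(T+16\omega)\in K\cap F$. Therefore

$$\|\mu-P\mu\|\le2(T+16\omega)\kappa.$$

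The coverage is thus at least $1-\alpha-8n^{-5}\ge1-\alpha-1/n$.

Finally, if $\mu\in\Theta_k$, then $\Theta_k$ is accepted with probability at least $1-16n^{-7}-8n^{-5}\ge1-1/n$. In that event $s\le(1+\eta)M_\alpha(\Theta_k)+C\ell^2\kappa$. □

## 4. Other smoothness classes

One might expect (1.2) to hold for every symmetric convex $\Theta$. It fails already for cubes, which describe Hölder smoothness at one wavelet level. Among $\ell_p$ balls, only the Euclidean ball obeys (1.2) in all lattice norms.

**THEOREM 4.1.** *Let $F=R^n$, $\sigma=1$ and $\alpha<1/2$. Let $1\le p\le\infty$, $p\ne2$, and put $\gamma=|1/2-1/p|/8$. There are lattice norms and $\ell_p$ balls $\Theta_n$, with $M_\alpha(\Theta_n)\le1$ and $\kappa\le2\ell^{1/4}$, such that every sequence of honest balls satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mu\in\Theta_n}P_\mu\{s\le n^\gamma/10\}\le2\alpha.$$

**PROOF.** We match moments, as in Lepski, Nemirovski and Spokoiny (1999). Put $a=\theta=n^{-1/8}$ and $b^2=\theta a^2$. Consider two priors with i.i.d. symmetric coordinates. Under the first, each coordinate is $\pm b$. Under the second, it is $\pm a$ with total probability $\theta$, and $0$ otherwise.

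Relative to $N(0,1)$, the first prior gives $y_i$ the density $e^{-b^2/2}\cosh(by_i)\ge1/2$. By the Hermite expansion, the $\chi^2$ divergence of the second marginal from the first is at most

$$2\sum_{k\ge4,\ k\text{ even}}\frac{(\theta a^k-b^k)^2}{k!}\le2\theta^2a^8=2n^{-5/4}.$$

So the total variation distance between the two laws of $y$ tends to $0$.

Under both priors $|\mu|/n^{5/16}\to1$ in probability. Up to factors $1+o_P(1)$, the $\ell_p$ norms are $bn^{1/p}$ and $bn^{1/p}\theta^{1/p-1/2}$. Call the smaller value $r$; the larger is $n^\gamma r$. Denote the corresponding priors by $\pi_0$ and $\pi_1$.

Let $\Theta_n=\{|x|_p\le2r\}$, and take the norm whose unit ball is $\Theta_n+\{|x|\le n^{1/4}\}$. The zero estimator shows that $M_\alpha(\Theta_n)\le1$. The dictionary consisting of $R^n$, with weight $\ell$, shows that $\kappa\le2\ell^{1/4}$.

Under $\pi_1$ the nonzero coordinates of $\mu$ have equal magnitude. Hence $|\mu|^2=|\mu|_p|\mu|_{p'}$, where $p'$ is conjugate to $p$. Taking the inner product of $\mu$ with the point $\mu/\|\mu\|$ of the unit ball gives

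$$\frac1{\|\mu\|}\le\frac{2r}{|\mu|_p}+\frac{n^{1/4}}{|\mu|}.$$

Since $\gamma\le1/16$, it follows that $\|\mu\|\ge n^\gamma/4$ with probability tending to $1$.

Let $A$ be the event that $s\le n^\gamma/10$ and the confidence ball meets $\Theta_n$. On $A$, every point of the ball has norm at most $1+n^\gamma/5$. By honesty, $A$ has probability at most $\alpha+o(1)$ under $\pi_1$, and hence also under $\pi_0$. Under $\pi_0$ the ball misses $\Theta_n$ with probability at most $\alpha+o(1)$. Adding these two bounds proves the theorem. □

## APPENDIX

**PROOF OF (3.6).** We may take $\omega=1$. Write $z=\mu+Z$ and $g=\mu'G\mu$. Lemma 1 of Laurent and Massart (2000) and the normal tail bound show that, with probability at least $1-4e^{-u}$,

$$|Z'GZ-\operatorname{tr}G|\le2|G|_2u^{1/2}+2|G|_\infty u,\qquad|\mu'GZ|\le(2u|G|_\infty g)^{1/2}. \tag{A.1}$$

On this event $Q=z'Gz-\operatorname{tr}G$ satisfies

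$$|Q-g|\le2\Delta g^{1/2}+\Delta^2. \tag{A.2}$$

Consequently $(g^{1/2}-\Delta)^2-2\Delta^2\le Q\le(g^{1/2}+\Delta)^2$. Taking square roots gives $-\Delta\le g^{1/2}-Q_+^{1/2}\le3\Delta$. □

**PROOF OF THEOREM 3.1.** Write $z=x+Z$ and $L(B)=\sum_{i\in B}L_i$. For each pair $B\subset B'$ with $B'$ nonempty, apply (A.1) to the projection $P_{B'}-P_B$, with $u=9L(B')$. By (2.1), the total probability of failure is at most

$$4\sum_{B'\ne\varnothing}2^{|B'|}e^{-9L(B')}=4\Big\{\prod_i(1+2e^{-9L_i})-1\Big\}\le4\{\exp(2n^{-9})-1\}\le16n^{-9}.$$

Assume that no failure occurs. We claim that for every $B$,

$$\big||P_BZ|^2-\dim U_H(B)\big|\le54\,w(B). \tag{A.3}$$

A direct use of (A.1) would multiply the total dimension by the total weight, which can be far too large. Instead we orthogonalize the subspaces in increasing order of $L_i/w_i$.

For $j\ge0$, assign $i\in B$ to class $j$ if $2^{-j-1}<L_i/w_i\le2^{-j}$. Such an index has

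$$L_i\le2^{-j}w_i,\qquad D_i\le w_i^2/L_i\le2^{j+1}w_i.$$

Let $b_j$ be the sum of the $w_i$ in class $j$, and let $B^{(j)}$ be the union of the classes $j,j+1,\dots$. Put $\bar b_j=\sum_{k\ge j}2^{j-k}b_k$. Then

$$b_j\le\bar b_j,\qquad\sum_j\bar b_j\le2w(B),\qquad L(B^{(j)})\le2^{-j}\bar b_j.$$

The projections $\Pi_j=P_{B^{(j)}}-P_{B^{(j+1)}}$ sum to $P_B$, and $\Pi_j$ has rank at most $2^{j+1}b_j$. Hence

$$\big||\Pi_jZ|^2-\operatorname{tr}\Pi_j\big|\le2(18\,b_j\bar b_j)^{1/2}+18\bar b_j\le27\bar b_j.$$

Summing over $j$ proves (A.3).

Now let $B\subset B'$ and $g=|(P_{B'}-P_B)x|^2$. Use (A.3) for both sets, together with the second inequality of (A.1). This gives

$$|Q(B')-Q(B)-g|\le2\{18\,w(B')\,g\}^{1/2}+108\,w(B').$$

Thus (A.2) holds with $Q=Q(B')-Q(B)$ and $\Delta=12\,w(B')^{1/2}$, and the theorem follows. □
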